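# Uniqueness of the Recipe for Asymptotic Equivalence of Density Estimation and Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider densities on $[0,1]$ which are bounded away from zero and lie in a Hölder ball of non-integer order $s>1/2$. We study all sequences of Markov kernels which turn an i.i.d. sample into the accompanying Gaussian white noise, uniformly in total variation. At densities in the interior of the class they all have one form: square roots of bin frequencies, linearised within the bins, with a common random factor and a small distortion. We determine exactly how large the distortion can be. Its first $n$ wavelet coefficients can have squares of size $\eta_k\le1$ at a prescribed interior density if and only if $\sum\eta_k^2\min(\eta_k^2,nk^{-2s-1})\to0$. They can have this size at all densities at once if and only if $\sum\eta_k^2\min(1,nk^{-2s-1})\to0$. Corresponding criteria describe the difference between two such kernels for any experiment asymptotically equivalent to a Gaussian shift over a solid, quadratically convex set.

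*Mathematics Subject Classifications:* 62B15, 62G07, 62G20

*Key Words:* Markov kernel, asymptotic sufficiency, root transform, coupling, superefficiency.

## 1 Introduction

In Le Cam's theory a complicated experiment is traded for a simple one by means of a Markov kernel. The kernel is only asked to produce the right distributions. Nothing is said about how its output is related to the sample at hand. Two statisticians who apply different kernels to the same data, and then the same Gaussian procedure, will have nearly the same risk. One would like to know whether they also reach nearly the same conclusion.

For density estimation there are several kernels to choose from. Nussbaum (1996) proved that one exists when the smoothness index $s$ exceeds $1/2$, and Brown and Zhang (1998) showed that this bound is sharp. For $s>3/2$, Nussbaum and Klemelä (1998) found an explicit recipe by the method of small distortions (Le Cam, 1986, Chapter 11.8). They multiply the bin frequencies by a common random factor, add a little noise and take square roots. Carter (2002) treated the multinomial experiment. Brown, Carter, Low and Zhang (2004) reached $s>1/2$ with a hierarchy of quantile transforms, and Ray and Schmidt-Hieber (2018) obtained matching upper and lower bounds for the deficiencies. Brown, Cai, Zhang, Zhao and Zhou (2010) showed that particular estimators can be transferred by a root transform with no randomisation. These articles construct kernels or bound their error. We know of no description of the set of all kernels that work.

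This article shows that the three ingredients of the Nussbaum–Klemelä recipe are present in every kernel, explicit or not, for every non-integer $s>1/2$. It also determines what "small" has to mean.

The closest earlier results are parametric. For instance, efficient estimators agree with the standardised score up to $o_P(1)$ (Hájek, 1972). In growing dimension one has to know how the deviations add up over the coordinates. The Feldman–Hájek theorem suggests that the squares of their variances must have a small sum. This turns out to be right on average over the parameter, but wrong at a single parameter, where fourth powers take the place of squares. The gap resembles Hodges' superefficiency (see Le Cam, 1953), and its size is governed by the signal detection problem of Ingster and Suslina (2003).

The basic idea is to find a quadratic function of the parameter and the observations which increases by the squared distortion, plus a centred term, when the kernel is applied. A kernel which produces the right distributions cannot afford such an increase.

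We need two definitions. Total variation distance is the supremum over events, and the index $n$ is often suppressed.

**Definition 1** Let $(P_{\theta,n})$ and $(Q_{\theta,n})$ be experiments with the same parameter set. A RECIPE is a sequence of Markov kernels $K_n$ with
$$\varepsilon_n=\sup_\theta\|K_nP_{\theta,n}-Q_{\theta,n}\|_{TV}\to0 .$$

**Definition 2** Let $D=D_n$ be random vectors in $\mathbf R^{m}$, $m=m_n$, and let $\eta=\eta_n\in[0,\infty)^m$.

(i) $\eta$ is a VARIANCE BOUND for $D$ if there are events $A_n$ with $P(A_n)\to1$ and $E(D_k^2;A_n)\le\eta_k$ for all $k$.

(ii) $D$ REACHES $\eta$ if $\liminf_n\min_kP(D_k^2\ge\eta_k)>0$. It reaches $\eta$ EVERYWHERE if $\liminf_n\inf_\theta\min_kP_\theta(D_k^2\ge\eta_k)>0$.

If $D$ reaches $\eta$ and has the variance bound $\eta'$, then for large $n$
$$\eta_k\le C\eta_k'\quad\text{for all }k, \tag{1}$$
because $E(D_k^2;A_n)\ge\eta_k\{P(D_k^2\ge\eta_k)-P(A_n^c)\}$.

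Fix a non-integer $s>1/2$ and let $\|\cdot\|_{(s)}$ be the norm of the Hölder space $C^s[0,1]$. For $M,c>0$ put
$$\Sigma=\Big\{f:\ \int f=1,\ \|f\|_{(s)}\le M,\ f\ge c\Big\}.$$
Let $\Sigma'$ be a non-empty class of the same kind with constants $M'<M$ and $c'>c$. In the density experiment $X_1,\dots,X_n$ are i.i.d. with density $f\in\Sigma$. In the white noise experiment one observes
$$dY(x)=2\sqrt{nf(x)}\,dx+dW(x),\qquad x\in[0,1].$$
By Nussbaum (1996) these experiments are asymptotically equivalent, so recipes from the first to the second exist.

Write $Y(v)=\int v\,dY$. For a step function $v$ this is a finite sum. For any other fixed $v$ it is the limit along a rapidly converging sequence of step functions, and is set to zero on the Wiener null set where the limit fails to exist.

Divide $[0,1]$ into $N$ equal bins, where
$$n^{1/4}N^{-\min(s,1)}\to0,\qquad n^{-1/2}N\log n\to0. \tag{2}$$
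The choice $N=\lceil\sqrt n/\log^2n\rceil$ serves for every $s>1/2$. Let $\hat f$ be the histogram and $\hat g=\hat f^{1/2}$, so that $\|\hat g\|_2=1$. Define the *root statistic*
$$R(v)=n^{-1/2}\sum_{i=1}^n\frac{v(X_i)}{\hat g(X_i)}+\sqrt n\,\langle\hat g,v\rangle .$$
If $v$ is constant on the bins, then $R(v)=2\sqrt n\langle\hat g,v\rangle$. Thus $R$ consists of the square roots of the normalised frequencies, continued linearly to finer scales. It involves no randomisation.

Let $\psi_1,\psi_2,\dots$ be an orthonormal wavelet basis of $L^2[0,1]$, ordered by resolution and specified in Section 1.2. If $Y$ is the output of a recipe, put $z=Y(\hat g)-2\sqrt n$. Define the *distortion* $D\in\mathbf R^n$ of the recipe by
$$Y(\psi_k)=R(\psi_k)+z\,\langle\hat g,\psi_k\rangle+D_k,\qquad k=1,\dots,n. \tag{3}$$
The middle term multiplies all root frequencies by $1+z/(2\sqrt n)$. To first order this is the random factor of Nussbaum and Klemelä. Finally, let
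$$a_k=\sqrt n\,k^{-s-1/2}.$$

**Theorem 1** *Let $s>1/2$ be non-integer, let $N$ satisfy (2), and let $f_n\in\Sigma'$.*

*(i) For every recipe, under $f_n$, the variable $z$ is asymptotically standard normal and the distortion has a variance bound $\eta$ with*
$$\sum_{k=1}^n\eta_k^2\min(\eta_k^2,a_k^2)\to0. \tag{4}$$

*(ii) Let $\eta\in[0,1]^n$. There is a recipe whose distortion reaches $\eta$ under $f_n$ if and only if (4) holds.*

The recipe in (ii) is valid on all of $\Sigma$, but it is built around $f_n$. The next theorem shows that this cannot be avoided.

**Theorem 2** *Under the assumptions of Theorem 1 the following hold.*

*(i) There are priors on $\{f\in\Sigma:\|f-f_n\|_\infty\le Cn^{-s/(2s+1)}\}$ such that, when $f$ is drawn from them, the distortion of every recipe has a variance bound $\eta$ with*
$$\sum_{k=1}^n\eta_k^2\min(1,a_k^2)\to0. \tag{5}$$

*(ii) Let $\eta\in[0,1]^n$. There is a recipe whose distortion reaches $\eta$ everywhere on $\Sigma$ if and only if (5) holds.*

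**Corollary** *Under the assumptions of Theorem 1, let $1\le m\le n^{1/(2s)}$ and $b_n=m^{3/4}+m^{s+1}n^{-1/2}$. For every recipe, $\sum_{k\le m}D_k^2=o_P(b_n)$ under $f_n$. For every positive sequence $\delta_n\to0$ there is a recipe for which this sum is not $o_P(\delta_nb_n)$.*

**Remark.** The noise in the first $m$ coefficients has energy $m$, so the distortion is negligible up to the resolution $n^{1/(2s)}$. The two terms of $b_n$ balance at $m=n^{2/(4s+1)}$, which is the resolution used in minimax testing.

For estimation take $m\asymp n^{1/(2s+1)}$, and consider an estimator which is a Lipschitz function, with bounded constant, of $(Y(\psi_k)/\sqrt n)_{k\le m}$. Whatever the recipe, its squared distance from the same function of $(R(\psi_k)/\sqrt n)_{k\le m}$ is $o_P(m^{3/4}/n)$. The minimax risk is of the larger order $m/n$. □

**Remark.** Nussbaum and Klemelä derive their recipe from a functional central limit theorem with a rate. Inequality (13) below goes in the opposite direction: every recipe couples the empirical process with its Gaussian limit.

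The theorems characterise the possible sizes of the distortion. They do not say that every kernel with a small distortion is a recipe. That is false, as one sees by rounding $Y(\psi_1)$ to a fine grid. □

Uniqueness is not special to density estimation. Call $\Theta\subset\mathbf R^m$ a *body* if

- it is compact and has non-empty interior;
- it is solid, that is, $\tau\in\Theta$ and $|\tau_k'|\le|\tau_k|$ for all $k$ imply $\tau'\in\Theta$;
- it is quadratically convex, that is, $\{(\tau_k^2):\tau\in\Theta\}$ is convex (Donoho, Liu and MacGibbon, 1990).

Let $|\cdot|_p$ denote the $\ell^p$ norm, with $|\cdot|=|\cdot|_2$, and put
$$\omega_p(\eta)=\max\Big\{\Big(\sum_k\eta_k^2\tau_k^2\Big)^{1/2}:\ \tau\in\Theta,\ |\tau|_p\le1\Big\},\qquad p\in\{4,\infty\}.$$

Let $Q_\theta$ be the law of independent variables $y_k\sim N(\theta_k,1)$, $k\ge1$, where $\theta\in\mathcal T_n\subset\ell^2$. We assume that for some points $\theta^0=\theta^0_n$, some bodies $\Theta=\Theta_n\subset\mathbf R^m\subset\ell^2$ and a constant $C_0$,
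$$\theta^0+\Theta\subset\mathcal T_n,\qquad(\theta_k-\theta_k^0)_{k\le m}\in C_0\Theta\quad\text{for all }\theta\in\mathcal T_n. \tag{6}$$
In wavelet coordinates this holds, for any $m=m_n$, when the set of drifts lies between two balls about $\theta^0$ of comparable radii in a Besov norm whose two integrability indices are at least $2$. Sobolev norms and non-integer Hölder norms are examples.

**Theorem 3** *Assume (6). Let $(P_{\theta,n},\theta\in\mathcal T_n)$ be any Polish dominated experiments which are asymptotically equivalent to $(Q_\theta,\theta\in\mathcal T_n)$. Let $Y,Y'$ be the outputs of two recipes applied to the same observation, and let $D=(Y_k-Y_k')_{k\le m}$.*

*(i) Under $\theta^0$ the vector $D$ has a variance bound $\eta$ with $\omega_4(\eta)\to0$.*

*(ii) Let $\eta\in[0,1]^m$. The two recipes, and the coupling of their randomisations, can be chosen so that $D$ reaches $\eta$ under $\theta^0$ if and only if $\omega_4(\eta)\to0$. They can be chosen so that $D$ reaches $\eta$ everywhere if and only if $\omega_\infty(\eta)\to0$.*

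Here the pair $(Y,Y')$ may be produced by any Markov kernel whose two marginals are recipes. Two independent runs of one recipe are a special case.

### 1.1 Proof of the Theorems

The two settings are treated together. In the density setting we take $m=n$ and
$$\Theta=\{\tau:|\tau_k|\le c_1a_k,\ k\le n\},$$
with a constant $c_1\in(0,1]$ fixed in Section 3.1. The *centre* is $f_n$ in the density setting and $\theta^0$ in Theorem 3. Expectation at the centre is denoted by $E_0$.

For this rectangle, (4) means $\omega_4(\eta)\to0$ and (5) means $\omega_\infty(\eta)\to0$. To check this we may take $c_1=1$, since a fixed dilation of $\Theta$ changes $\omega_p$ by a bounded factor. Then $\omega_\infty^2$ is the sum in (5). If $\Lambda$ is the sum in (4), then
$$\min(\Lambda,\Lambda^{1/2})\le\omega_4^2\le\Lambda^{1/2}+\Lambda .$$
For the upper bound use the Cauchy–Schwarz inequality where $\eta_k\le a_k$, and $|\tau_k|\le a_k$ elsewhere. For the lower bound take $\tau_k=\min(\eta_k,a_k)/\max(1,\Lambda^{1/4})$.

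For $\tau\in[0,1]^m$ define the sets of weights
$$\mathcal W(\tau)=\{(\tau_ku_k):u\ge0,\ |u|\le1\},\qquad
\mathcal W=\bigcup\{\mathcal W(\tau):\tau\in\Theta,\ \tau\ge0,\ |\tau|_4\le1\}.$$
Both are compact and convex. For $\mathcal W$, convexity holds because $\sum w_k^2/\tau_k^2$ is jointly convex in $w$ and $(\tau_k^2)$, and the latter ranges over a convex set. The maxima of $\sum w_k\eta_k$ over the two sets are $(\sum\eta_k^2\tau_k^2)^{1/2}$ and $\omega_4(\eta)$. Put
$$\ell_w(x)=\min\Big(1,\sum_kw_kx_k^2\Big),$$
and note that $\ell_w(x+x')\le2\ell_w(x)+2\ell_w(x')$.

In Section 2 for Theorem 3, and in Section 3 for densities, we will prove that
$$\sup_{w\in\mathcal W}E_0\,\ell_w(D)\to0. \tag{7}$$
We will also attach to each $\tau\in\Theta\cap[0,1]^m$ a prior on the parameter set, not depending on the recipes, whose expectation $E_\tau$ satisfies
$$\sup_\tau\ \sup_{w\in\mathcal W(\tau)}E_\tau\,\ell_w(D)\to0. \tag{8}$$

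*Variance bounds and necessity.* By Lemma 6 below, (7) gives a variance bound at the centre with $\omega_4\to0$. This proves part (i) of Theorems 1 and 3, apart from the statement about $z$, which is in Lemma 8. In the same way (8) gives a variance bound under the prior with $\sum\eta_k^2\tau_k^2\to0$. The choice $\tau_k=\min(1,c_1a_k)$ proves Theorem 2(i).

The "only if" statements now follow from (1). For those concerning $\omega_\infty$, choose $\tau\ge0$ which attains $\omega_\infty(\eta)$, and note that a vector which reaches $\eta$ everywhere does so under every prior.

*Sufficiency.* In Section 4 we will prove the following.

**Proposition 4** *Let $\Theta$ be a body, $\eta\in[0,1]^m$, $p\in\{4,\infty\}$, and $\omega_p(\eta)\le\omega$ with $0<\omega\le1$. There is a Markov kernel $K^*$ such that*
$$\|K^*Q_\theta-Q_\theta\|_{TV}\le C\omega^{1/2}\quad\text{whenever }(\theta_k-\theta^0_k)_{k\le m}\in C_0\Theta .$$
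*The kernel first decides whether to act. If it acts, it replaces each $y_k$, $k\le m$, by a function of $y_k$ plus $\eta_k^{1/2}\zeta_k$, where the $\zeta_k$ are new independent $N(0,1)$ variables. Nothing else is changed. For $p=\infty$ it always acts. For $p=4$ it acts with $Q_{\theta^0}$-probability at least $1-C\omega^{1/2}$.*

Suppose $\omega_p(\eta)\to0$. Let $Y$ be the output of any recipe, and obtain $Y'$ from $Y$ by $K^*$, with $\omega=\omega_p(\eta)+1/n$. Then $Y'$ is again the output of a recipe. The kernel acts with probability tending to one, at the centre if $p=4$ and everywhere if $p=\infty$. Since
$$P(|x+\zeta_k|\ge r)\ge P(|\zeta_k|\ge r)\quad\text{for all }x\text{ and }r,$$
the vector $Y'-Y$ reaches $\eta$. This completes Theorem 3.

In the density setting $\|\sqrt f\|_{(s)}$ is bounded on $\Sigma$. By (9) below, the first $n$ wavelet coefficients of $2\sqrt n(\sqrt f-\sqrt{f_n})$ therefore lie in $C_0\Theta$. We apply $K^*$ to the coefficients $Y(\psi_k)$, changing the path $Y$ accordingly. When the kernel acts, $\zeta_k$ enters the $k$th coordinate of the distortion (3) of $Y'$ with the factor $\eta_k^{1/2}(1-\langle\hat g,\psi_k\rangle^2)$.

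With probability tending to one, uniformly on $\Sigma$, we have $\hat f\ge c/2$ (see Section 3.2). The support of $\psi_k$ has length at most $1/2$, so on this event
$$\langle\hat g,\psi_k\rangle^2\le\int_{\operatorname{supp}\psi_k}\hat f\le1-c/4 .$$
Hence the distortion of $Y'$ reaches $\eta$. This completes Theorems 1 and 2.

*The Corollary.* Let $m$ now be as in the Corollary. Use (7) with $w_k=m^{-1/2}\min(m^{-1/4},c_1a_m)$ for $k\le m$ and $w_k=0$ otherwise. These weights are of order $1/b_n$, which gives the first assertion.

For the second, take $\eta_k=\bar\eta=\delta_nb_n/m$ for $m/2<k\le m$ and $\eta_k=0$ otherwise. Then $\bar\eta\le2\delta_n$ and
$$\Lambda\le C\min(m\bar\eta^4,\ nm^{-2s}\bar\eta^2)\le C(\delta_n^4+\delta_n^2).$$
So some recipe has a distortion which reaches $\eta$. By (1), its sum of squares over $k\le m$ cannot be $o_P(\sum\eta_k)$. □

### 1.2 Auxiliary Inequalities

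We use sufficiently smooth wavelets of Cohen, Daubechies and Vial (1993), with the coarsest level so fine that all supports have length at most $1/2$. We need three standard properties (Giné and Nickl, 2016, Section 4.3). First, $\|\psi_k\|_\infty^2\le Ck$. Secondly, within a block $2^j<k\le2^{j+1}$ each point lies in a bounded number of supports. Thirdly, since $s$ is not an integer,
$$\|v\|_{(s)}\asymp\sup_kk^{s+1/2}|\langle v,\psi_k\rangle| . \tag{9}$$

For densities $p,q$, and for vectors $\mu$ and $v\ge0$, the Hellinger and Pinsker inequalities give
$$\|p^{\otimes n}-q^{\otimes n}\|_{TV}\le\sqrt n\,\|\sqrt p-\sqrt q\|_2,\qquad
\|N(\mu,\operatorname{diag}(1+v_k))-N(0,\mathrm{Id})\|_{TV}\le|\mu|+|v| . \tag{10}$$

For $\tau\in[0,1]^m$ let $\pi_\tau$ be the law of $t=(\tau_k\xi_k)$, where the $\xi_k$ are independent with density proportional to $(1-x^2)^5$ on $[-1,1]$. The next lemma is the usual second moment calculation of signal detection (Ingster and Suslina, 2003).

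**Lemma 5** *Let $t,t'$ be independent with law $\pi_\tau$, where $|\tau|_4^4\le1/2$, and let $0\preceq G\preceq\mathrm{Id}$. Then $E\exp(t^TGt')\le1+|\tau|_4^4$.*

*Proof.* Let $T=\operatorname{diag}(\tau_k)$. By Hoeffding's lemma, the Laplace transform of $\pi_\tau$ is bounded by that of $N(0,T^2)$. Using this for $t$ and then for $t'$, we bound the expectation by $\det(\mathrm{Id}-(TGT)^2)^{-1/2}$. Now
$$\operatorname{tr}(TGT)^2=\operatorname{tr}(T^2GT^2G)\le|\tau|_4^4 .$$
So the bound is at most $(1-|\tau|_4^4)^{-1/2}\le1+|\tau|_4^4$. □

The following lemma provides one event that serves for all weights. It is the minimax argument behind the factorisation theorems of Maurey (1974).

**Lemma 6** *Let $\mathcal V\subset[0,\infty)^m$ be compact and convex, and let $\delta>0$. Suppose $E\ell_w(D)\le\delta$ for all $w\in\mathcal V$. Then there is an event $A$ with $P(A^c)\le3\delta$ and $\sum_kw_kE(D_k^2;A)\le2\delta$ for all $w\in\mathcal V$.*

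*Proof.* Choose an event $B$ with $P(B^c)\le\delta$ on which $D$ is bounded. For random variables $0\le\phi\le1$ put
$$\Phi(\phi,w)=E\Big(\phi\,1_B\sum_kw_kD_k^2+1-\phi\Big).$$
For each $w$ we have $\min_\phi\Phi(\phi,w)\le E\ell_w(D)\le\delta$. The variables $\phi$ form a convex, weakly compact subset of $L^2$, and $\Phi$ is affine and continuous in each argument. By the minimax theorem, a single $\phi$ satisfies $\Phi(\phi,w)\le\delta$ for all $w$. Take $A=B\cap\{\phi\ge1/2\}$. □

## 2 Kernels with Gaussian Output

### 2.1 An Inequality for Exponential Families

Let an observation $X$ have the law
$$dP_t=\exp(\langle t,S\rangle-\Psi(t))\,dP_0,\qquad t\in\mathbf R^m,$$
where $S=S(X)$ and $\Psi$ is finite everywhere. Write $\nu(t)=\nabla\Psi(t)$ and $I(t)=\nabla^2\Psi(t)$ for the mean and covariance of $S$, and put $A=S-\nu(t)$. Let $y\in\mathbf R^m$ be produced from $X$ by a Markov kernel.

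**Lemma 7** *Let $\tau\in[0,1]^m$, $0<\varepsilon\le1$ and $0\preceq G\preceq\mathrm{Id}$. Suppose that the following hold for all $t$ with $|t_k|\le\tau_k$, $k\le m$.*

*(a) The law of $y$ under $P_t$ is within $\varepsilon$ of $N(\mu(t),G)$ in total variation.*

*(b) $|\mu(t)-\nu(t)|\le\varepsilon$ and $|\tau|\max_k|I_{kk}(t)-G_{kk}|\le\varepsilon$.*

*(c) $I(t)\preceq C_1\mathrm{Id}$, $E_tA_k^4\le C_1$, and $\operatorname{Var}_t(\sum w_kA_k^2)\le C_1|w|^2$ for all $w\ge0$.*

*Then, with $t$ drawn from $\pi_\tau$ and $C$ depending only on $C_1$,*
$$E_\tau\,\ell_w(y-S)\le C\varepsilon^{1/4},\qquad w\in\mathcal W(\tau). \tag{11}$$
*If also*

*(d) $\|\int P_t\,d\pi_{b\tau}(t)-P_0\|_{TV}\le b^2+\varepsilon$ for $0<b\le1/2$,*

*then*
$$E_0\,\ell_w(y-S)\le C\varepsilon^{1/6},\qquad w\in\mathcal W(\tau). \tag{12}$$

*Proof.* Coordinates with $\tau_k=0$ have $w_k=0$ and may be dropped. We have
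$$\sum w_k^2\le\sum w_k^2/\tau_k^2\le1,\qquad\sum w_k\le|\tau| .$$
Let $\rho=\nabla\log\pi_\tau(t)$ be the score of the prior, and let $\rho_k'=\partial\rho_k/\partial t_k$. By the form of the prior density, $E\rho_k^2\le C\tau_k^{-2}$ and $E(\rho_k')^2\le C\tau_k^{-4}$. Put
$$U=y-S,\qquad L=\sum_kw_kU_k^2,\qquad J=2\sum_kw_kU_k(A_k+\rho_k).$$

*Step 1: the sum $L+J$ is nearly centred.* By (a) we can enlarge the probability space to carry a vector $y^*$ such that $Z=y^*-\mu(t)$ is $N(0,G)$ given $t$, and the event $\Gamma=\{y=y^*\}$ has probability at least $1-\varepsilon$. Let $e=\mu(t)-\nu(t)$ and $B=Z+e$, and define
$$V=\sum_kw_k(B_k^2+2\rho_kB_k)-\sum_kw_k(A_k^2+2\rho_kA_k).$$
On $\Gamma$ we have $B=A+U$, and hence $V=L+J$.

The mean of $V$ involves only the separate laws of $A$ and $B$ given $t$:
$$E(V\mid t)=\sum_kw_k\big(G_{kk}-I_{kk}(t)+e_k^2+2\rho_ke_k\big).$$
By (b), the absolute value of this is at most $2\varepsilon+2\varepsilon(\sum w_k^2\rho_k^2)^{1/2}$, whose $L^2$ norm is at most $C\varepsilon$. Further,
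$$V-E(V\mid t)=\sum w_k(Z_k^2-G_{kk})+2\sum w_k(e_k+\rho_k)Z_k-\sum w_k(A_k^2-I_{kk})-2\sum w_k\rho_kA_k .$$
Condition on $t$ and use $G\preceq\mathrm{Id}$ and (c). Each of the four sums then has second moment at most $C\sum w_k^2(1+E\rho_k^2)\le C$. Thus
$$|EV|\le C\varepsilon,\qquad EV^2\le C .$$

*Step 2: the term $J$ is centred.* This is the integration by parts of the van Trees inequality (Gill and Levit, 1995). The kernel does not depend on $t$. So the density $q$ of $t$ given $(X,y)$ is proportional to $\pi_\tau(t)\exp(\langle t,S\rangle-\Psi(t))$. It is twice continuously differentiable with compact support, and $\nabla\log q=A+\rho$ where $q>0$. From $\int\nabla q=0$ and $\int\nabla^2q=0$ we get
$$E(A+\rho\mid X,y)=0,\qquad E\big((A+\rho)(A+\rho)^T\mid X,y\big)=E\big(I(t)-\operatorname{diag}(\rho_k')\mid X\big).$$
Since $U$ is a function of $(X,y)$, it follows that $E(J\mid X,y)=0$ and
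$$H:=E(J^2\mid X,y)\le C\sum_kw_k^2U_k^2\,\{1+E(|\rho_k'|\mid X)\}.$$
On $\Gamma$ we have $U_k=B_k-A_k$, and $B_k-A_k$ has a bounded fourth moment. The Cauchy–Schwarz inequality gives $E(H;\Gamma)\le C\sum w_k^2/\tau_k^2\le C$.

The event $F=\{H\le\varepsilon^{-1/2}\}$ depends only on $(X,y)$. Therefore
$$P(F^c)\le C\varepsilon^{1/2},\qquad E(J;F)=0,\qquad E(J^2;F)\le\varepsilon^{-1/2}.$$

*Step 3: conclusion.* Combining the two steps,
$$
\begin{aligned}
E(L;F\cap\Gamma)&=E(V;F\cap\Gamma)+E(J;F\setminus\Gamma)\\
&\le|EV|+(EV^2)^{1/2}P\big((F\cap\Gamma)^c\big)^{1/2}+\varepsilon^{-1/4}\varepsilon^{1/2}\le C\varepsilon^{1/4}.
\end{aligned}
$$
Adding $P((F\cap\Gamma)^c)$ gives (11).

Conditions (a)–(c) remain true when $\tau$ is replaced by $b\tau$. Also $bw\in\mathcal W(b\tau)$ and $\ell_w\le\ell_{bw}/b$. So (d) and (11) give
$$E_0\,\ell_w(y-S)\le b^2+\varepsilon+C\varepsilon^{1/4}/b .$$
The choice $b=\varepsilon^{1/12}/2$ proves (12). □

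### 2.2 Arbitrary Experiments

We prove (7) and (8) in the setting of Theorem 3. The prior attached to $\tau$ is the law of $\theta^0+t$ with $t\sim\pi_\tau$. It lives on $\mathcal T_n$ by (6) and the solidity of $\Theta$.

By asymptotic equivalence there is a recipe from the Gaussian experiment back to the given one. Start with $Y^0\sim Q_\theta$, apply this recipe, and apply the two given recipes to the result. Uniformly in $\theta$, this changes the law of $(Y,Y')$ by $o(1)$ in total variation. So it is enough to prove (7) and (8) for $Y-Y^0$ and for $Y'-Y^0$ in this chain.

The kernel from $Y^0$ to $Y$ reproduces every $Q_\theta$ up to an error $\varepsilon\to0$. Apply Lemma 7 with
$$S=(Y^0_k-\theta^0_k)_{k\le m},\qquad y=(Y_k-\theta^0_k)_{k\le m},\qquad\mu(t)=\nu(t)=t,\qquad G=I(t)=\mathrm{Id}.$$
Conditions (a)–(c) are immediate. The chi-square divergence of the mixture in (d) from $P_0$ equals $E\exp\langle t,t'\rangle-1$. If $|\tau|_4\le1$, this is at most $b^4$ by Lemma 5, so (d) holds. Now (11) gives (8), and (12) gives (7). The argument for $Y'$ is the same.

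## 3 The Density Experiment

We first compare the output of a recipe with the empirical process at the centre. Then we pass to the root statistic. Write $f=f_n$, $g=\sqrt f$ and
$$r_n=n^{-s/(2s+1)} .$$
Since $s>1/2$, we have $\sqrt n\,r_n^2\to0$. All bounds are uniform in $f\in\Sigma'$ and $\tau\in\Theta\cap[0,1]^n$, and hold for large $n$.

### 3.1 Coupling with the Empirical Process

Put $\gamma_k=\langle g,\psi_k\rangle$, $v_k=\psi_k-\gamma_kg$ and $\phi_k=v_k/g$. The $v_k$ are orthogonal to $g$, so $\int\phi_kf=0$. Their Gram matrix is $G=\mathrm{Id}-\gamma\gamma^T\preceq\mathrm{Id}$, so they satisfy Bessel's inequality. Let
$$S_k=n^{-1/2}\sum_{i=1}^n\phi_k(X_i),\qquad y_k=Y(\psi_k)-\gamma_kY(g),\qquad k\le n .$$
For $|t_k|\le\tau_k$ define
$$h_t=n^{-1/2}\sum_kt_k\phi_k,\qquad f_t=fe^{h_t}\Big/\int fe^{h_t}.$$
Samples from $f_t$ form an exponential family with statistic $S$. The prior attached to $\tau$ is the law of $f_t$ with $t\sim\pi_\tau$.

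We have $h_t=u/g-\langle u,g\rangle$, where $u=n^{-1/2}\sum t_k\psi_k$. By (9), $\|u\|_{(s)}\le Cc_1$. Since $C^s[0,1]$ is a Banach algebra and $\|1/g\|_{(s)}\le C$, it follows that $\|f_t-f\|_{(s)}\le Cc_1$. We fix $c_1$ so small that $f_t\in\Sigma$.

From $\tau_k\le\min(1,a_k)$ and the localisation of the wavelets,
$$|\tau|\le C\sqrt n\,r_n,\qquad
\|h_t\|_\infty\le C\sum_{j\ge0}\min\big(2^{j/2}n^{-1/2},2^{-js}\big)\le Cr_n .$$
Since $\int fh_t=0$, we obtain, uniformly on $[0,1]$,
$$f_t/f=1+h_t+O(r_n^2),\qquad\sqrt{f_t/f}=1+h_t/2+O(r_n^2).$$
In particular $\|f_t-f\|_\infty\le Cr_n$, as stated in Theorem 2(i).

We now check the conditions of Lemma 7 with $\varepsilon=\varepsilon_n+C\sqrt n\,r_n^2$.

*Condition (a).* Because $f_t\in\Sigma$, this holds by the definition of a recipe, with $\mu_k(t)=2\sqrt n\langle v_k,\sqrt{f_t}\rangle$.

*Condition (b).* Using $v_k\perp g$, we can write
$$\mu_k(t)=\big\langle v_k,\ 2\sqrt n\,g\,(\sqrt{f_t/f}-1)\big\rangle,\qquad
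\nu_k(t)=\big\langle v_k,\ \sqrt n\,g\,(f_t/f-1)\big\rangle .$$
Bessel's inequality gives $|\mu-\nu|\le C\sqrt n\,r_n^2$ and $|\nu|\le C\sqrt n\,r_n$. Moreover,
$$I_{kk}(t)-G_{kk}=\int v_k^2\,(f_t/f-1)-\nu_k^2/n=O(r_n),$$
and $|\tau|\,r_n\le C\sqrt n\,r_n^2$.

*Condition (c).* We have $I(t)\preceq\|f_t/f\|_\infty\,G$. Let $\chi_k=\phi_k(X_1)-\nu_k/\sqrt n$. Since $\chi_k^2\le Ck\le Cn$,
$$E_tA_k^4\le3I_{kk}^2+n^{-1}E_t\chi_k^4\le C .$$
Let $W=\operatorname{diag}(w_k)$. Separating the diagonal and off-diagonal terms of the double sum over the observations gives
$$\operatorname{Var}_t\Big(\sum w_kA_k^2\Big)\le n^{-1}E_t\Big(\sum w_k\chi_k^2\Big)^2+2\operatorname{tr}(WI(t)WI(t)).$$
The trace is at most $C|w|^2$. Since $|\gamma|\le1$ and $|\nu|/\sqrt n\le C$,
$$\sum w_k\chi_k^2\le C\sum w_k\psi_k^2(X_1)+C|w| .$$
Let $w^{(j)}$ be the part of $w$ in the $j$th dyadic block, with $k=1$ included in the first block. By the bounded overlap of the supports,
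$$\Big\|\sum_{k\le n}w_k\psi_k^2\Big\|_2\le C\sum_{2^j\le n}2^{j/2}|w^{(j)}|\le C\sqrt n\,|w| .$$
Hence the first term of the variance is also at most $C|w|^2$.

*Condition (d).* Let $|\tau|_4\le1$. By (10), replacing $f_t$ with the density $f(1+h_t)$ changes the law of the sample by at most $C\sqrt n\,r_n^2$. After this replacement, the chi-square divergence of the mixture over $\pi_{b\tau}$ from $P_0$ is
$$E\big(1+t^TGt'/n\big)^n-1\le E\exp(t^TGt')-1\le b^4,$$
by Lemma 5.

Lemma 7 now shows that (7) and (8) hold with $y-S$ in place of $D$. Explicitly,
$$\sup_{w\in\mathcal W}E_0\,\ell_w(y-S)\le C\big(\varepsilon_n+n^{-(2s-1)/(4s+2)}\big)^{1/6}. \tag{13}$$
Here $S$ is the empirical process indexed by the $\phi_k$. The law of $y$ is within $\varepsilon_n$ of that of the corresponding Brownian bridge.

### 3.2 The Square Root

For $q=\hat g$, or for a positive function $q$, let
$$R^q(v)=n^{-1/2}\sum_i\frac{v(X_i)}{q(X_i)}+\sqrt n\,\langle q,v\rangle .$$
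Then $R=R^{\hat g}$ and $R^g(\psi_k)=S_k+2\sqrt n\,\gamma_k$. With $z^g=Y(g)-2\sqrt n$, definition (3) gives
$$D_k-(y_k-S_k)=R^g(\psi_k)-R^{\hat g}(\psi_k)+\langle z^gg-z\hat g,\psi_k\rangle . \tag{14}$$

**Lemma 8** *Let the sample have density $f_t$, and let $w\in\mathcal W(\tau)$. Uniformly in $\tau$, $t$ and $w$,*
$$E\,\ell_w\big(D-(y-S)\big)\to0,$$
*and $z$ converges in law to $N(0,1)$.*

*Proof.* Write $g_t=\sqrt{f_t}$, and let a bar denote averaging over the bins. We have $\|f_t-\bar f_t\|_\infty\le CN^{-\min(s,1)}$. By Bernstein's inequality and a union bound,
$$\|\hat f-\bar f_t\|_\infty\le C(N\log n/n)^{1/2}$$
with probability tending to one. Both bounds hold uniformly for all densities in $\Sigma$. By (2) and $r_n=o(n^{-1/4})$, there is a sequence $\delta=o(n^{-1/4})$ such that the event
$$\Omega=\big\{\|\hat g-g_t\|_\infty+\|g-g_t\|_\infty+\|\hat f-\bar f_t\|_\infty\le\delta\big\}$$
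has probability tending to one.

Condition on the bin containing each observation. This determines $\hat g$ and $\Omega$. The observations remain independent, and the average of their conditional densities is $f^*=f_t\hat f/\bar f_t$. On $\Omega$ we have $\|f^*-f_t\|_\infty\le C\delta$.

Let $q$ be $g$ or $\hat g$, and consider $R^q(\psi_k)-R^{g_t}(\psi_k)$ on $\Omega$. Its conditional variance is at most
$$\int\psi_k^2\,(1/q-1/g_t)^2f^*\le C\delta^2 .$$
Its conditional mean is
$$\sqrt n\,\Big\langle\psi_k,\ \Big(\frac1q-\frac1{g_t}\Big)(f^*-f_t)+\frac{(q-g_t)^2}{q}\Big\rangle .$$
The function on the right of the inner product is bounded by $C\delta^2$. Also $w_k\le1$ and $\sum w_k\le|\tau|\le Cn^{1/4}$. By Bessel's inequality,
$$E\Big(\sum_kw_k\{R^q(\psi_k)-R^{g_t}(\psi_k)\}^2;\ \Omega\Big)\le C\delta^2n^{1/4}+Cn\delta^4\to0 .$$
This disposes of the difference $R^g-R^{\hat g}$ in (14).

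For the last term of (14) put $Z(v)=Y(v)-2\sqrt n\langle g_t,v\rangle$. The law of $Z$ is within $\varepsilon_n$ of that of standard white noise. Since $g$, $g_t$ and $\hat g$ have unit norm,
$$z^g=Z(g)-\sqrt n\,\|g-g_t\|_2^2,\qquad z=Z(\hat g)-\sqrt n\,\|\hat g-g_t\|_2^2 .$$
On $\Omega$ both subtracted terms are at most $\sqrt n\,\delta^2\to0$.

The restriction of $Z$ to the $N$-dimensional space of functions constant on the bins has norm $O_P(\sqrt N)$. On $\Omega$ we have $\|\hat g-\bar g\|_2\le\|\hat g-g\|_2\le\delta$. So, whatever the dependence between $Z$ and $\hat g$,
$$Z(\hat g)-Z(g)=Z(\hat g-\bar g)+\{Z(\bar g)-Z(g)\}=O_P\big(\delta\sqrt N+\|g-\bar g\|_2\big)=o_P(1).$$
Thus both $z$ and $z^g$ equal $Z(g)+o_P(1)$, and $Z(g)$ is asymptotically $N(0,1)$. It follows that $\|z^gg-z\hat g\|_2=o_P(1)$. Bessel's inequality and $w_k\le1$ finish the proof. □

### 3.3 The Final Step

We have
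$$\ell_w(D)\le2\,\ell_w(y-S)+2\,\ell_w\big(D-(y-S)\big).$$
Section 3.1 controls the first term, both at the centre and under the priors. Lemma 8 controls the second term for every $t$, including $t=0$. This proves (7) and (8) for the density experiment.

## 4 Kernels with the Largest Distortion

It remains to prove Proposition 4. After a translation we may assume $\theta^0=0$. All sums run over $k\le m$.

### 4.1 A Decomposition

Let $\mathcal S=\{(\tau_k^2):\tau\in\Theta\}$, a compact convex set containing $0$. Let $r=p/2$, and let $r'$ be the conjugate exponent. Dividing $\sigma\in\mathcal S$ by $\max(1,|\sigma|_r)$ and using $\omega_p(\eta)\le\omega$, we get
$$\sum\eta_k^2\sigma_k\le\omega^2+\omega^2|\sigma|_r .$$
In other words,
$$\max_{\sigma\in\mathcal S}\ \min_{\alpha\ge0,\ |\alpha|_{r'}\le\omega^2}\ \sum(\eta_k^2-\alpha_k)\sigma_k\le\omega^2 .$$
By the minimax theorem there is a vector $\alpha\ge0$ with
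$$|\alpha|_{r'}\le\omega^2,\qquad\sum(\eta_k^2-\alpha_k)\theta_k^2\le C_0^2\omega^2\quad\text{for }(\theta_k)_{k\le m}\in C_0\Theta. \tag{15}$$

The basic operation is
$$y_k\mapsto(1-\eta_k)^{1/2}y_k+\eta_k^{1/2}\zeta_k . \tag{16}$$
It keeps the variance equal to one and moves the mean by at most $\eta_k|\theta_k|$.

### 4.2 Distortion at Every Parameter

Let $p=\infty$, so that $\sum\alpha_k\le\omega^2$. Put $\mathcal I=\{k:\eta_k^2\le2\alpha_k\}$. For $k\in\mathcal I$ add $\eta_k^{1/2}\zeta_k$ to $y_k$. For $k\notin\mathcal I$ apply (16).

The changes of the variances satisfy $\sum_{k\in\mathcal I}\eta_k^2\le2\omega^2$. For the means, use (15) with the coordinates in $\mathcal I$ set to zero, which is allowed because $\Theta$ is solid. This gives
$$\sum_{k\notin\mathcal I}\eta_k^2\theta_k^2\le2\sum_{k\notin\mathcal I}(\eta_k^2-\alpha_k)\theta_k^2\le2C_0^2\omega^2 .$$
By (10), $\|K^*Q_\theta-Q_\theta\|_{TV}\le C\omega$.

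### 4.3 Distortion at One Parameter

Let $p=4$, so that $|\alpha|\le\omega^2$. By (15), operation (16) is harmless unless $\beta=\sum\alpha_k\theta_k^2$ is appreciable. This can be checked from the data. The statistic
$$\hat\beta=\sum\alpha_k(y_k^2-1)$$
has mean $\beta$ and variance
$$2\sum\alpha_k^2+4\sum\alpha_k^2\theta_k^2\le2\omega^4+4\omega^2\beta .$$
Put
$$\lambda(x)=\frac{\omega}{\omega+\max(x,0)} .$$
The kernel $K^*$ applies (16) to all coordinates $k\le m$ with probability $\lambda(\hat\beta)$, and otherwise does nothing.

We have $|\lambda(\hat\beta)-\lambda(\beta)|\le|\hat\beta-\beta|/(\omega+\beta)$ and $\omega+\beta\ge2\sqrt{\omega\beta}$. Hence
$$E_\theta|\lambda(\hat\beta)-\lambda(\beta)|\le\frac{\sqrt2\,\omega^2+2\omega\sqrt\beta}{\omega+\beta}\le\sqrt2\,\omega+\omega^{1/2}. \tag{17}$$
At $\theta=0$ we have $\lambda(\beta)=1$, so the kernel acts with probability at least $1-C\omega^{1/2}$.

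For general $\theta$, compare the kernel with the rule that acts with the non-random probability $\lambda(\beta)$, using the same uniform variable for both decisions. By (17), their outputs differ with probability at most $C\omega^{1/2}$. The second rule produces a mixture of $Q_\theta$ and its image under (16), the latter with weight $\lambda(\beta)$. By (10) and (15), the distance of this mixture from $Q_\theta$ is at most
$$\lambda(\beta)\Big(\sum\eta_k^2\theta_k^2\Big)^{1/2}\le\frac{\omega\sqrt\beta}{\omega+\beta}+C_0\omega\le\tfrac12\,\omega^{1/2}+C_0\omega .$$
Proposition 4 is proved. □
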